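# Convergence of L₂E Structured Regression with an Unrestricted Precision Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting behavior of the block descent algorithm of Chi and Chi for robust structured regression with the L₂ criterion. After a correction to one step size, the coefficients converge for every data set and starting point, over a class of penalties that includes polyhedral constraints, the Lasso and the group Lasso. The objective need not be coercive or even bounded below. Either the iterates converge to a stationary point, or the precision grows linearly and the coefficients approach an exact fit of more than $n/(2\sqrt2)$ observations at the sharp rate $\sqrt{\log k}/k$. For an arbitrary convex penalty and almost every response, the fitted values and precision of every bounded run converge, with or without the correction. We also prove linear rates for almost all data, and show that the uncorrected algorithm can stall at a nonstationary point.

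## 1 Introduction

The L₂E method (Scott, 2001) fits a regression model by minimizing an estimate of integrated squared error, and it tolerates outliers that would ruin least squares. Chi and Chi (2022) added a convex penalty and proposed alternating proximal gradient steps in the coefficients $\beta$ and the precision $\tau$. Their Proposition 2 confines $\tau$ to a bounded interval. Under further regularity conditions, it asserts that limit points exist and are stationary, and that the iterates converge if there are finitely many stationary points. It gives no rate.

Three features of the problem also put it outside the general theory of descent methods. The objective is not coercive in unpenalized, isotonic or convex regression. It can be unbounded below once the upper bound on $\tau$ is dropped, as is done in practice. Finally, the step size for $\tau$ can tend to zero. We address all three and make the following contributions.

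1) We classify all runs of the algorithm, with a corrected step size, for a large class of penalties and arbitrary data (Proposition 2). No bounds on $\tau$ and no assumptions on the stationary set are needed. The coefficients converge even when the objective tends to $-\infty$, and we find the sharp rate in that case.

2) For every convex penalty and almost every response, we prove that the fitted values and precision converge along bounded runs, however small the steps in $\tau$ become (Proposition 3). This covers the original step size.

3) We prove linear convergence for almost all data without assuming an error bound or a Kurdyka–Łojasiewicz (KL) inequality (Proposition 4).

4) We show that the correction is needed. With the original step size, the algorithm can miss the only stationary point for an open set of responses (Section 4.1).

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples that mark their limits, and Section 5 concludes. Proofs are in the supplementary material at the end of the paper.

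### 1.1 Related Work

Liu, Chi and Lange (2023) accelerate the algorithm using a sharper majorization and a Newton step in $\log\tau$, which also removes the bounds on $\tau$. We know of no theorem, for either algorithm, that describes the iterates when $\tau$ is unrestricted. Two other lines of work are close to ours.

#### 1.1.1 Descent methods and bounded iterates

The KL method proves convergence of whole sequences, with rates (Attouch and Bolte, 2009; Attouch, Bolte and Svaiter, 2013; Bolte, Sabach and Teboulle, 2014). Yamasaki and Tanaka (2023) apply it to mean shift, a related iteration with fixed bandwidth. The recent block descent framework of Lauga (2026) assumes a KL objective that is bounded below, bounded iterates, and metrics that are uniformly bounded above and below. Each assumption can fail here. We use the standard KL argument as one step (Lemma 2) and claim no novelty for it.

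Our boundedness argument rests on the theorem that successive projections onto finitely many affine subspaces stay bounded (Aharoni, Duchet and Wajnryb, 1984; Meshulam, 1996). Bauschke and Tung (2025) extend that theorem to polyhedra, and Reem and Censor (2026) to averages of products. We combine it with an invariance criterion for proximal maps that goes back to Brézis (1973).

#### 1.1.2 Generic behavior of stationary points

Stationary points are known to be well behaved after almost every linear perturbation of the objective (Drusvyatskiy and Lewis, 2011; Drusvyatskiy, Ioffe and Lewis, 2016). From this literature we take the use of Sard-type theorems, together with the parametrization of Minty (1962). Our setting differs in two ways. We perturb only the data, which enter nonlinearly. In addition, a stalled run can stop at a precision that depends on the response, so we need a single exceptional set that serves all precisions at once.

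## 2 Regression with the L₂ criterion

Let $y\in\mathbb R^n$ be the response and $X\in\mathbb R^{n\times p}$ a nonzero design with largest singular value $\sigma$. Write $\theta=(\beta,\tau)$, $r=y-X\beta$ and $u=\tau r$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Put

$$b=\frac1n\sqrt{\frac2\pi},\quad \kappa=\frac n{2\sqrt2},\quad \psi(s)=se^{-s^2/2},\quad S(u)=\sum_i e^{-u_i^2/2},\quad V(u)=\sum_i\psi'(u_i).$$

The L₂E loss for the Gaussian linear model and its derivatives are

$$h=b\tau\{\kappa-S(u)\},\qquad \nabla_\beta h=-b\tau^2X^{\mathsf T}\psi(u),\qquad \partial_\tau h=b\{\kappa-V(u)\}.\tag{1}$$

Throughout, $\phi:\mathbb R^p\to[0,\infty]$ is proper, lower semicontinuous and convex. The precision lies in $\mathcal T=[\tau_{\min},\tau_{\max}]\cap\mathbb R$, where $0\le\tau_{\min}\le\tau_{\max}\le\infty$. With $\iota$ denoting an indicator function, the objective is

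$$\ell(\theta)=h(\theta)+\phi(\beta)+\iota_{\mathcal T}(\tau).$$

A point is *stationary* if $0\in\partial\ell(\theta)=\nabla h(\theta)+\partial\phi(\beta)\times\partial\iota_{\mathcal T}(\tau)$, or equivalently if all directional derivatives are nonnegative. It is *$\beta$-stationary* if $-\nabla_\beta h(\theta)\in\partial\phi(\beta)$.

If a feasible $\beta$ fits more than $\kappa$ observations exactly, then (1) shows that $h(\beta,\tau)\to-\infty$ as $\tau\to\infty$. In isotonic regression, for example, this happens whenever $y$ has a nondecreasing subsequence longer than $\kappa\approx0.354n$.

### 2.1 Hinge penalties

Write $s_+=\max(s,0)$. We call $\phi$ a *hinge penalty* if

$$\phi=\iota_{\mathcal C}+g,\qquad g(\beta)=G\big(f_1(\beta)_+,\dots,f_q(\beta)_+\big),$$

where $\mathcal C$ is a nonempty polyhedron, the $f_j$ are affine, and $G:[0,\infty)^q\to[0,\infty)$ is convex, semialgebraic and nondecreasing in each argument.

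Every nonnegative polyhedral convex function has this form, so all four examples of Chi and Chi are covered. Since $|s|=s_++(-s)_+$, the class also contains the ridge, elastic net, fused Lasso and group Lasso penalties, with any coordinates left unpenalized.

## 3 Computational framework

Chi and Chi use the block Lipschitz constants

$$L_\beta(\tau)=b\sigma^2\tau^3,\qquad L_\tau(\beta)=3e^{-1/2}b\,\frac{\|r\|^2}{\min_{i:r_i\ne0}|r_i|}.$$

The second blows up when one residual approaches zero and another does not. A smaller constant avoids this.

**Proposition 1.** *The map $\tau\mapsto\partial_\tau h(\beta,\tau)$ is Lipschitz with constant $\Lambda(\beta)=3e^{-1/2}b\|r\|_1$. Moreover, $\Lambda(\beta)\le L_\tau(\beta)$ whenever $r\neq0$.*

### 3.1 The algorithm and its convergence

**Algorithm 1.** Choose $\beta^0\in\mathbb R^p$, a positive $\tau_0\in\mathcal T$, and integers $N_\beta,N_\tau\ge1$. For $k=0,1,\dots$:

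1. With $s=1/L_\beta(\tau_k)$, apply $\beta\mapsto\operatorname{prox}_{s\phi}[\beta-s\nabla_\beta h(\beta,\tau_k)]$ to $\beta^k$ a total of $N_\beta$ times to obtain $\beta^{k+1}$.
2. Apply $\tau\mapsto\mathcal P_{\mathcal T}[\tau-t_k\partial_\tau h(\beta^{k+1},\tau)]$ to $\tau_k$ a total of $N_\tau$ times to obtain $\tau_{k+1}$.

Here $\mathcal P$ denotes projection, and we write $\theta^k=(\beta^k,\tau_k)$. The steps are *admissible* if $0<t_k\le1/\Lambda(\beta^{k+1})$ and $\sup_kt_k<\infty$. They are *persistent* if also $\inf_kt_k>0$. For any fixed $\bar t>0$, two admissible rules are

$$t_k=\min\{\bar t,\,1/L_\tau(\beta^{k+1})\}\ \ \text{(original)},\qquad t_k=\min\{\bar t,\,1/\Lambda(\beta^{k+1})\}\ \ \text{(corrected)},$$

with $t_k=\bar t$ when $r=0$. Chi and Chi have no cap $\bar t$, but a large cap does not change their iterates when $\tau_{\max}<\infty$. Indeed, when such a cap is active, $r$ is so small that $V\ge n/2$ throughout $\mathcal T$, and the capped and uncapped steps both land on $\tau_{\max}$.

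Our main result makes no assumption on the data.

**Proposition 2.** *Let $\phi$ be a hinge penalty, and let $X$, $y$, $\mathcal T$, $N_\beta$, $N_\tau$ and the starting point be arbitrary. For any admissible steps, $(\beta^k)$ is bounded. In particular, the corrected steps are persistent.*

*For any persistent steps, $\sum_k\|\beta^{k+1}-\beta^k\|<\infty$, so $\beta^k$ has a limit $\beta^*$. Exactly one of the following holds.*

*(a) $\theta^k$ converges to a stationary point $\theta^*=(\beta^*,\tau^*)$ with $0<\tau^*<\infty$, and $\|\theta^k-\theta^*\|=O(k^{-\gamma})$ for some $\gamma>0$.*

*(b) $\tau_k\to\infty$, and there is an integer $m>n/(2\sqrt2)$ such that $\beta^*$ fits at least $m$ observations exactly,*

$$\tau_{k+1}-\tau_k=N_\tau t_kb\,\{m-\kappa+o(1)\},\qquad\text{and}\qquad\|\beta^k-\beta^*\|=O\!\left(\frac{\sqrt{\log k}}k\right).$$

If $\tau_{\max}<\infty$, then (a) always holds. Section 4.2 shows that the rate in (b) cannot be improved.

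The next result allows every convex penalty and the original steps.

**Proposition 3.** *For every $X$ and $\phi$ there is a Lebesgue null set of responses, depending only on $X$ and $\phi$, outside which the following holds. Along every bounded run with admissible steps, $(X\beta^k,\tau_k)$ converges. Thus $\theta^k$ converges if $X$ has full column rank. All limit points are $\beta$-stationary, and they are stationary if $\sum_kt_k=\infty$. The original steps satisfy this last condition whenever no limiting residual is zero.*

Runs are automatically bounded if $\tau_{\max}<\infty$ and $\phi$ is either coercive or a hinge penalty.

We say that $\theta^k$ converges *linearly* if $\|\theta^k-\theta^*\|=O(\rho^k)$ for some $\rho<1$. For polyhedral $\phi$, define $\operatorname{df}(\beta)=p-\dim\partial\phi(\beta)$. This is the number of nonzero coefficients for the Lasso, the number of constant blocks in isotonic regression, and the number of knots plus two in univariate convex regression.

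**Proposition 4.** *Consider runs with persistent steps, bounded $(\beta^k)$, and a limit point $\theta^*$ satisfying $\tau_{\min}<\tau^*<\tau_{\max}$.*

*(a) For every $\phi$ and almost every $(X,y)$, all such runs converge linearly.*

*(b) For every polyhedral $\phi$, every $X$ of full column rank and almost every $y$, all such runs with $\operatorname{df}(\beta^*)<(n-1)/2$ converge linearly.*

Together, Propositions 2 and 4 give a guarantee with no hypothesis on the run.

**Corollary 1.** *Let $n>3p$ and $\mathcal T=[0,\infty)$, and use the corrected steps. For every hinge penalty and almost every $(X,y)$, Algorithm 1 converges linearly to a stationary point from every starting point. For polyhedral $\phi$, this holds for every $X$ of full column rank and almost every $y$.*

### 3.2 Intuition for the dichotomy

In a larger space, a gradient step in $\beta$ is a product of partial projections onto the hyperplanes on which single observations are fitted exactly. The weights determine only how far each projection goes. The coefficients therefore stay bounded whatever the precision does.

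When $\tau$ is large, a step in $\tau$ barely changes the standardized residuals $u$, while the steps in $\beta$ push each weight $e^{-u_i^2/2}$ toward 0 or 1. The total weight then approaches an integer $m$, and $\partial_\tau h$ approaches $b(\kappa-m)$. Because $\kappa$ is irrational, this limit is never zero. There is thus no borderline regime between convergence of $\tau_k$ and linear growth.

### 3.3 Practical consequences

The corrected step costs no more than the original. The lower bound $\tau_{\min}$ can be set to zero, since an admissible step never produces a nonpositive precision (Section S.1). Divergence of $\tau_k$ signals that the algorithm is interpolating more than 35% of the data, in which case $1/\tau_k$ should not be used to flag outliers.

## 4 Examples

### 4.1 The original steps can stall

Take $X=I_2$, $\phi=\iota_{[0,1]^2}$ and $\mathcal T=[1/2,2]$, with any $N_\beta$ and $N_\tau$. Let $0<y_1<1/2$ and $y_2>1+M$, where $M=\max\{6,\sqrt{N_\tau}\}$.

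On the feasible set $u_2\ge3$, so $-0.09<\psi'(u_2)<0$. For each $\tau$, the only $\beta$-stationary coefficient vector is $(y_1,1)$, and there $\partial_\tau h<b(\kappa-0.91)<0$. The problem therefore has exactly one stationary point, and its precision is 2.

Start from $\beta^0=0$ and $\tau_0=1$. Each step in $\beta$ multiplies $r_1$ by $1-e^{-u_1^2/2}\in(0,1/2]$. Hence $0<r_1\le2^{-k-2}$ at $\beta^{k+1}$, and the original rule gives $t_k\le2^{-k-2}/(bM^2)$. Along the run $0\le u_1\le1$, so $|\partial_\tau h|\le b$. It follows that

$$\sum_k|\tau_{k+1}-\tau_k|\le\frac{N_\tau}{2M^2}\le\frac12.$$

Thus $\tau_k\le3/2$ for all $k$, and no limit point is stationary. With the corrected steps, the run converges to the stationary point by Proposition 2.

The regularity conditions for Proposition 2 of Chi and Chi appear in a supplement that we have not consulted. For their conclusion to hold, those conditions must exclude this example, although its feasible set is compact and its stationary point is unique.

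### 4.2 The rate under diverging precision is sharp

Take $X=I_3$, $y=0$, $\phi=0$, $\mathcal T=[0,\infty)$ and $N_\beta=N_\tau=1$. Start from $\beta^0=(0,0,-s)$ with $s\in[0,1/2]$, and from a large fixed $\tau_0\ge2$. The steps $t_k=1/b$ are persistent. Writing $r_k$ for the third residual and $u_k=\tau_kr_k$, we have

$$r_{k+1}=(1-e^{-u_k^2/2})\,r_k,\qquad 0.4\le\tau_{k+1}-\tau_k\le2 .$$

Let $A$ be the set of $s$ for which some $u_k<1$. It is relatively open and contains 0. Since $u_k<1$ implies $u_{k+1}\le0.8u_k$, we have $r_k\to0$ on $A$.

Let $B$ be the set of $s$ for which $\lim r_k>0$. If

$$r_k>\epsilon\quad\text{and}\quad\sum_{j\ge k}\exp\{-(\tau_0+0.4j)^2\epsilon^2/8\}<1/2,$$

then induction gives $r_j>\epsilon/2$ for all $j\ge k$. Hence $B$ is relatively open, and it contains $1/2$ when $\tau_0$ is large.

The sets $A$ and $B$ are disjoint, so by connectedness some $s$ lies in neither. For this $s$, we have $r_k\to0$ and $u_k\ge1$ for all $k$. If $u_k^2\le\log k$ held for all large $k$, then $r_{k+1}\le(1-k^{-1/2})r_k$ would force $u_k\to0$. Therefore, for infinitely many $k$,

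$$\|\beta^k-\beta^*\|=r_k\ge\frac{\sqrt{\log k}}{\tau_0+2k}.$$

### 4.3 Curved constraints can cause divergence

Take $X=(1,0)$, $y=0$ and $\tau_{\max}<\infty$. Let $\phi$ be the indicator of $\{\beta:\beta_1>0,\ \beta_1\beta_2\ge1\}$. At any feasible $\beta$ and any $\tau>0$, the direction toward $(\beta_1/2,2\beta_2)$ is a feasible descent direction. No such point is $\beta$-stationary, so every run is unbounded by Lemma 1 below. The polyhedron in Proposition 2 therefore cannot be replaced by an arbitrary closed convex semialgebraic set.

## 5 Discussion

For hinge penalties, the corrected algorithm has only two possible outcomes: a stationary point or an exact fit of a substantial part of the data. Its coefficients converge in both.

The results do not say that the limit is a global minimizer, and the constants in the rates depend on the run. For the original steps, we prove convergence only for almost every response, and only of the fitted values and precision when $X$ is rank deficient. It would be interesting to know whether a similar dichotomy holds for the algorithm of Liu, Chi and Lange (2023), whose multiplicative updates of $\tau$ fall outside our analysis.

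## SUPPLEMENTARY MATERIAL

Below, $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line. By discarding one iteration we may assume $\phi(\beta^0)<\infty$.

### S.1 Descent properties

**Proof of Proposition 1.** We have $\partial_\tau^2h=-b\sum_ir_i\psi''(u_i)$ and $\psi''(s)=(s^2-3)\psi(s)$. If $s^2\le6$, then $|\psi''(s)|\le3\max|\psi|=3e^{-1/2}$. Otherwise $|\psi''(s)|\le|s|^3e^{-s^2/2}\le6^{3/2}e^{-3}<1$. Finally, $\|r\|_1\min_{r_i\ne0}|r_i|\le\|r\|^2$. ∎

For an admissible step, the map $T(\tau)=\tau-t_k\partial_\tau h(\beta^{k+1},\tau)$ is therefore nondecreasing. Since $T(0)=t_kb(n-\kappa)>0$, the precision stays positive and the algorithm is well defined.

The usual descent inequality for a proximal gradient step gives

$$\ell(\beta,\tau)-\ell(\beta^+,\tau)\ge\tfrac12b\sigma^2\tau^3\|\beta^+-\beta\|^2.\tag{2}$$

For a step $\Delta=\tau^+-\tau$, the projection inequality gives $\Delta\,\partial_\tau h\le-\Delta^2/t_k$. With Proposition 1, this yields

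$$\ell(\beta,\tau)-\ell(\beta,\tau^+)\ge\tfrac12|\Delta|\,|\partial_\tau h(\beta,\tau)|\ge\Delta^2/(2t_k).\tag{3}$$

Let $D_k$ be the total length of all inner steps in iteration $k$.

**Lemma 1.** *Suppose the steps are admissible and $(\beta^k)$ is bounded. Then the precision is bounded away from zero, and $\ell(\theta^k)-\ell(\theta^{k+1})\ge cD_k^2$. If $\theta^*$ is a limit point, then $D_k\to0$, $\ell(\theta^k)\downarrow\ell(\theta^*)$, and $\theta^*$ is $\beta$-stationary. If the steps are also persistent, then $\theta^*$ is stationary, and*

$$\operatorname{dist}(0,\partial\ell(\theta^k))\le CD_{k-1}\tag{4}$$

*whenever $k\ge1$ and $\|\theta^k-\theta^*\|\le1$.*

*Proof.* Choose $\underline\tau\in(0,\tau_0]$ so small that $V(\underline\tau r)\ge n/2>\kappa$ for the residual $r$ of every $\beta^k$. Then $\tau\ge\underline\tau$ implies $T(\tau)\ge T(\underline\tau)\ge\underline\tau$, and projection onto $\mathcal T$ preserves this bound. The decrease follows from (2), (3) and Cauchy–Schwarz. Lower semicontinuity gives $\ell(\theta^k)\ge\ell(\theta^*)$, so $D_k\to0$.

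Suppose $\|\theta^k-\theta^*\|\le1$. Use the optimality conditions of the last inner step in each block, and the Lipschitz continuity of $\nabla h$ on bounded sets. They give $(e,e')\in\partial\ell(\theta^k)$ with

$$\|e\|\le CD_{k-1},\qquad|e'|\le(C+1/t_{k-1})D_{k-1}.$$

This proves (4). Both stationarity claims follow because convex subdifferentials have closed graphs. Along a subsequence tending to $\theta^*$, we also obtain bounded subgradients of $\phi$ at $\beta^k$. Convexity then gives $\limsup\phi(\beta^k)\le\phi(\beta^*)$ along it, so $\ell(\theta^k)\downarrow\ell(\theta^*)$. ∎

**Lemma 2.** *Suppose the steps are persistent, $(\beta^k)$ is bounded, and $\theta^*$ is a limit point. Suppose that for some $\alpha\in[1/2,1)$ and all $\theta\in\operatorname{dom}\ell$ near $\theta^*$,*

$$\{\ell(\theta)-\ell(\theta^*)\}_+^\alpha\le C\operatorname{dist}(0,\partial\ell(\theta)).\tag{5}$$

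*Then $\sum_kD_k<\infty$ and $\theta^k\to\theta^*$. The convergence is linear if $\alpha=1/2$, and has rate $O(k^{-(1-\alpha)/(2\alpha-1)})$ otherwise.*

*Proof.* Put $\ell_k=\ell(\theta^k)-\ell(\theta^*)$. If some $\ell_k=0$, the run is eventually constant. Otherwise, when $\theta^k$ lies in a small ball about $\theta^*$, (4) and (5) give $\ell_k^\alpha\le CD_{k-1}$. By concavity, $\ell_k^{1-\alpha}-\ell_{k+1}^{1-\alpha}\ge cD_k^2/D_{k-1}$, and hence

$$2D_k\le D_{k-1}+C(\ell_k^{1-\alpha}-\ell_{k+1}^{1-\alpha}).$$

As long as $\theta^k,\dots,\theta^j$ lie in the ball, summation gives $\sum_{i=k}^jD_i\le D_{k-1}+C\ell_k^{1-\alpha}$. Taking $k$ large with $\theta^k$ close to $\theta^*$ shows that the run never leaves the ball and has finite length.

For large $k$ we then have $\|\theta^k-\theta^*\|\le C\ell_{k-1}^{1-\alpha}$ and $\ell_k^{2\alpha}\le C(\ell_{k-1}-\ell_k)$. This recursion gives geometric decay if $\alpha=1/2$, and $\ell_k=O(k^{-1/(2\alpha-1)})$ otherwise (Attouch and Bolte, 2009). ∎

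### S.2 Boundedness of the coefficients

With $W=\operatorname{diag}(e^{-u_i^2/2})$, the gradient step in $\beta$ is $\beta\mapsto\beta+\sigma^{-2}X^{\mathsf T}W(y-X\beta)$.

**Lemma 3.** *Let $\phi$ be a hinge penalty. There is a compact convex set $\mathcal K\ni\beta^0$ that is invariant under this map for every diagonal $W$ with entries in $[0,1]$, and under $\operatorname{prox}_{s\phi}$ for every $s>0$.*

*Proof.* We use the following theorem (Aharoni et al., 1984; Meshulam, 1996). Given finitely many affine subspaces of a Euclidean space, every sequence of successive projections onto them, in any order, is bounded.

It follows that the set of all points reachable from a given $z_0$ is bounded. Otherwise we could add $\{z_0\}$ to the family and concatenate finite orbits into one unbounded sequence. Because the projections are affine, the closed convex hull $\mathcal K'$ of the reachable set is invariant under each of them.

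Define the isometry

$$U=\begin{pmatrix}X/\sigma\\(I-X^{\mathsf T}X/\sigma^2)^{1/2}\end{pmatrix}.$$

Let $\mathcal F$ consist of the nonconstant affine functions among the $f_j$ and among the inequalities $f\le0$ defining $\mathcal C$. Apply the construction with $z_0=U\beta^0$ to the following subspaces of $\mathbb R^{n+p}$: the range of $U$, the hyperplanes $\{z_i=y_i/\sigma\}$ for $i\le n$, and the sets $U\{f=0\}$ for $f\in\mathcal F$. Put $\mathcal K=\{\beta:U\beta\in\mathcal K'\}$.

Let $\beta\in\mathcal K$. Starting from $U\beta$, move the fraction $W_{ii}$ of the way to the $i$th hyperplane, for $i=1,\dots,n$ in turn. Then project onto the range of $U$. Every move stays in $\mathcal K'$, and the result is $U(\beta+\sigma^{-2}X^{\mathsf T}Wr)$. This proves the first invariance.

The set $\mathcal K$ is also invariant under projection onto $\{f=0\}$ for each $f\in\mathcal F$. Let $x\in\mathbb R^p$ and $\bar x=\mathcal P_{\mathcal K}x$. The inequality $\langle x-\bar x,\mathcal P_{\{f=0\}}\bar x-\bar x\rangle\le0$ reads

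$$f(\bar x)\{f(x)-f(\bar x)\}\ge0.$$

Thus $f(\bar x)_+\le f(x)_+$ for all $f\in\mathcal F$, and so $\phi(\bar x)\le\phi(x)$. If $x=\operatorname{prox}_{s\phi}(z)$ with $z\in\mathcal K$, then also $\|\bar x-z\|\le\|x-z\|$. Uniqueness of the proximal point gives $x=\bar x\in\mathcal K$. ∎

### S.3 Diverging precision

The key estimate is an error bound that is uniform in $\tau$. In this section $\phi=\iota_{\mathcal C}+g$ is a hinge penalty. The finite convex function $g$ has bounded subgradients on $\mathcal K$.

**Lemma 4.** *Let $\beta^+$ result from one inner step at $\beta\in\mathcal K\cap\mathcal C$ with precision $\tau$. Put $\delta=\tau\|\beta^+-\beta\|$ and $u^+=\tau(y-X\beta^+)$. For all large $\tau$, uniformly in $\beta$,*

$$S(u^+)-S(u)\ge c\delta^2-C\tau^{-4},\qquad\|\psi(u)\|\le C(\delta+\tau^{-2}).$$

*Proof.* Dividing (2) by $b\tau$ gives $S(u^+)-S(u)\ge\sigma^2\delta^2/2-C\delta\tau^{-2}$, which implies the first bound.

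For the second, optimality gives $\beta^+=\mathcal P_{\mathcal C}(\beta+v/\tau)$ with $v=\sigma^{-2}X^{\mathsf T}\psi(u)+O(\tau^{-2})$. For any $\hat\beta\in\mathcal C$ and $d=\tau(\hat\beta-\beta)$, the projection inequality yields

$$\langle v,d\rangle\le\delta(\|v\|+\|d\|).\tag{6}$$

For each $J\subset\{1,\dots,n\}$, the image $X_J\mathcal C$ of $\mathcal C$ under the rows in $J$ is a polyhedron, and hence closed. There is therefore an $\eta>0$ such that, whenever $\|r_J\|_\infty\le\eta$, some $\hat\beta\in\mathcal C$ fits the observations in $J$ exactly. By Hoffman (1952), the distance to the solution set of a consistent linear system is at most a constant times the violation. We may thus choose $\hat\beta$ with $\|d\|\le C\|u_J\|$ and $X_Jd=u_J$.

Put $\epsilon=\delta+\|\psi(u_{J^c})\|+\tau^{-2}$. Since $\|v\|\le C(\|u_J\|+\epsilon)$, inequality (6) gives $\sum_{i\in J}u_i\psi(u_i)\le C(\|u_J\|\epsilon+\epsilon^2)$. The left side is also at most $\|u_J\|^2$. Considering the cases $\epsilon\le\|u_J\|$ and $\epsilon>\|u_J\|$ separately, we obtain

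$$\sum_{i\in J}u_i\psi(u_i)\le C_0\|u_J\|\big(\delta+\|\psi(u_{J^c})\|+\tau^{-2}\big)\quad\text{whenever }\|u_J\|_\infty\le\eta\tau.\tag{7}$$

Let $O=\{i:|u_i|\ge1\}$. If $O$ is nonempty, put $s=\min_{i\in O}|u_i|$, so that $\|\psi(u_O)\|\le\sqrt n\,\psi(s)$. Fix $M\ge1$ with $C_0nM^2e^{-(M^2-1)/2}\le1/2$.

If $Ms>\eta\tau$, then $\psi(s)\le Cs^{-2}\le C\tau^{-2}$. Otherwise (7) applies to $J=\{i:|u_i|\le Ms\}$ and gives

$$\psi(s)\le C_0\sqrt n\,M(\delta+\tau^{-2})+C_0nM\psi(Ms).$$

Since $\psi(Ms)\le Me^{-(M^2-1)/2}\psi(s)$, the last term is at most $\psi(s)/2$. In all cases, $\|\psi(u_O)\|\le C(\delta+\tau^{-2})$.

Finally, for $\tau\ge1/\eta$, apply (7) to $J=O^c$. Its left side is at least $e^{-1/2}\|u_J\|^2$. Hence $\|\psi(u_J)\|\le\|u_J\|\le C(\delta+\tau^{-2})$. ∎

**Proof of Proposition 2.** Lemma 3 bounds $(\beta^k)$, and therefore $\Lambda(\beta^k)$. Now let the steps be persistent.

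If $\tau_k\not\to\infty$, there is a limit point $\theta^*$. By Lemma 1 it is stationary and $\tau^*>0$. The function $\ell$ is subanalytic, has closed domain, and is continuous on that domain. Every such function satisfies (5) near a stationary point (Bolte, Daniilidis and Lewis, 2007, Theorem 3.1). Lemma 2 gives (a).

Suppose from now on that $\tau_k\to\infty$. Define

$$u^k=\tau_k(y-X\beta^k),\qquad\tilde u^k=\tau_k(y-X\beta^{k+1}),\qquad S_k=S(u^k).$$

Let $\delta_k$ be $\tau_k$ times the total length of the steps in $\beta$ during iteration $k$, and put $a_k=\delta_k^2+\|\psi(u^k)\|^2$.

*Step 1: $S_k$ is nearly increasing.* We have $\|\tilde u^k-u^k\|\le\sigma\delta_k$ and $|\psi'|\le1$. For large $k$, Lemma 4 therefore gives

$$S(\tilde u^k)-S_k\ge c\delta_k^2-C\tau_k^{-4},\qquad\|\psi(u^k)\|+\|\psi(\tilde u^k)\|\le C(\delta_k+\tau_k^{-2}).$$

Since $\partial_\tau h$ and $t_k$ are bounded, the update of $\tau$ multiplies $\tilde u^k$ by $1+O(1/\tau_k)$. Consider a coordinate $s$ of $\tilde u^k$. If $s^2\ge4\log\tau_k$, its weight is at most $\tau_k^{-2}$ and cannot fall by more than that. Otherwise its weight falls by at most

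$$Cs^2e^{-s^2/2}/\tau_k\le C|\psi(s)|\sqrt{\log\tau_k}/\tau_k.$$

Combining these bounds with Young's inequality gives

$$S_{k+1}-S_k\ge c\,a_k-C\,\frac{\log\tau_k}{\tau_k^2}.\tag{8}$$

*Step 2: $S_k$ converges to an integer.* Along any subsequence with $a_k\to0$, each weight approaches the set $\{0,1\}$, so $\operatorname{dist}(S_k,\mathbb Z)\to0$.

Suppose the bounded sequence $S_k$ does not converge. Choose a noninteger $s$ strictly between its lower and upper limits. Then $S_{k+1}<s\le S_k$ for infinitely many $k$. Along these indices, (8) forces $a_k\to0$ and $S_k\to s$, a contradiction.

Hence $S_k\to m$ for some $m$. By (8), $a_k\to0$, so $m$ is an integer. Since $b\tau_k(\kappa-S_k)\le\ell(\theta^0)$, we have $m\ge\kappa$. As $\kappa$ is irrational, $m>\kappa$.

*Step 3: the precision grows linearly.* The $m$ smallest of the numbers $|u_i^k|$ tend to zero, and the rest tend to infinity. Since $\delta_k\to0$, the same holds for $\tilde u^k$ and throughout the update of $\tau$. Thus $V\to m$ along all inner steps in $\tau$. The projection onto $\mathcal T$ is eventually inactive, so (1) gives the stated formula for $\tau_{k+1}-\tau_k$. In particular, $ck\le\tau_k\le Ck$ for large $k$.

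*Step 4: the rate.* Summing (8) shows that $A_k=\sum_{j\ge k}a_j$ is finite and that

$$cA_k\le m-S_k+C\,\frac{\log k}k.$$

For large $k$, the quantity $m-S_k$ is at most half the sum of the $m$ smallest $(u_i^k)^2$, and hence at most $Ca_k=C(A_k-A_{k+1})$. Enlarging $C$ so that $C>1$, we obtain

$$A_{k+1}\le(1-1/C)A_k+\frac{\log k}k.$$

Therefore $A_k=O(\log k/k)$. By Cauchy–Schwarz,

$$\sum_{j\ge k}\|\beta^{j+1}-\beta^j\|\le\sum_{j\ge k}\frac{\delta_j}{\tau_j}\le A_k^{1/2}\Big(\sum_{j\ge k}\tau_j^{-2}\Big)^{1/2}=O\!\left(\frac{\sqrt{\log k}}k\right).$$

The $m$ smallest absolute residuals tend to zero, so $\beta^*$ fits at least $m$ observations exactly. ∎

### S.4 Stationary sets for almost every response

We use the following consequences of Rademacher's theorem and the area and coarea formulas (Federer, 1969, Sections 3.1–3.2). Let $\Phi$ be locally Lipschitz with values in $\mathbb R^d$.

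* **(F1)** If its domain is open in $\mathbb R^d$, then almost every $y$ is a *regular value*: $\Phi$ has an invertible derivative at every $z^*\in\Phi^{-1}(y)$. In that case $\|z-z^*\|\le C\|\Phi(z)-y\|$ near each $z^*$, and the fiber is countable.
* **(F2)** If its domain is open in $\mathbb R^{d+1}$ and $Z$ is null, then $\mathcal H^1(Z\cap\Phi^{-1}(y))=0$ for almost every $y$. Here $\mathcal H^1$ is one-dimensional Hausdorff measure.

"Definable" refers to the real exponential field, which is o-minimal (Wilkie, 1996). Countable definable sets are finite, and definable sets admit $C^1$ cell decompositions. Definable maps do not raise dimension, and they preserve it when their fibers are finite (van den Dries, 1998).

Let $Q$ be the proximal map of $\xi\mapsto\phi^*(X^{\mathsf T}\xi)$, where $\phi^*$ is the convex conjugate. This function is proper because $\phi^*(0)\le0$. The map $Q$ is nonexpansive and is the gradient of a convex function. At almost every point it therefore has a symmetric derivative $B$ with $0\preceq B\preceq I$. If $X^{\mathsf T}\xi\in\partial\phi(\beta)$, then $X\beta$ is a subgradient of $\phi^*\circ X^{\mathsf T}$ at $\xi$, so $Q(X\beta+\xi)=\xi$.

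Consequently, at a $\beta$-stationary point with $\tau>0$, the vectors $\xi=b\tau^2\psi(u)$ and $z=X\beta+\xi$ satisfy

$$\xi=Q(z),\qquad X\beta=z-Q(z),\qquad y=z-Q(z)+u/\tau.\tag{9}$$

We next describe the solutions of $b\tau^2\psi(u)=\xi$ for fixed $\xi$. For each $\tau>0$ there are finitely many. There are none if $\tau<\hat\tau(\xi)=(e^{1/2}\|\xi\|_\infty/b)^{1/2}$, and $|u_i|=1$ is possible only if $\tau=\hat\tau(\xi)$. For $\tau>\hat\tau(\xi)$, the solutions form finitely many analytic curves $u(\tau)$. On each curve, a coordinate is of one of two types:

* *inner*, with $|u_i|<1$ and $u_i\to0$ as $\tau\to\infty$;
* *outer*, with $|u_i|>1$, $\xi_i\ne0$ and $u_i^2\sim4\log\tau$.

**Lemma 5.** *Fix $\xi\in\mathbb R^n$.*

*(i) Only finitely many $(u,\tau)$ with $\tau>0$ satisfy both $b\tau^2\psi(u)=\xi$ and $V(u)=\kappa$.*

*(ii) Let $0\preceq B\preceq I$ be symmetric, and along one of the curves put $E=\operatorname{diag}\{1/(b\tau^3\psi'(u_i))\}$. Then $I-B+EB$ is singular for only countably many $\tau$.*

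*Proof.* (i) Along each curve, $V$ is analytic and tends to the number of inner coordinates, which differs from $\kappa$. The solution set is thus countable. Being definable, it is finite.

(ii) By analyticity, it suffices to prove nonsingularity for large $\tau$. Let $\mathcal R$ be the range of $B$, and let $H=B^{-1}-I\succeq0$ on $\mathcal R$. If $(I-B+EB)v=0$ with $v\ne0$, then $Bv$ is a nonzero null vector of the bilinear form $H+E$ on $\mathcal R$. We show that this form is eventually nondegenerate.

Put $\epsilon=1/(\tau\sqrt{\log\tau})$. On inner coordinates $E_{ii}\sim1/(b\tau^3)$, and on outer coordinates

$$E_{ii}=\frac{u_i}{\tau\xi_i(1-u_i^2)}\sim-\frac\epsilon{2|\xi_i|}.$$

Write $\mathcal R=\mathcal R_1\oplus\mathcal R_2\oplus\mathcal R_3$, where $\mathcal R_2\oplus\mathcal R_3=\ker H$ and $\mathcal R_3$ consists of the vectors in $\ker H$ that vanish on all outer coordinates. Scale the three summands by $1$, $\epsilon^{-1/2}$ and $\tau^{3/2}$, respectively.

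The off-diagonal blocks of the form become $O(\epsilon^{1/2})$, $O(\tau^{-3/2})$ and $O(\tau^{-3/2}\epsilon^{-1/2})$, all of which tend to zero. The diagonal blocks converge to a positive definite, a negative definite and a positive definite form, respectively. The limit is nondegenerate. ∎

**Lemma 6.** *For almost every $y$, both of the following hold.*

*(i) Only countably many $\tau>0$ occur at $\beta$-stationary points with $\partial_\tau h=0$.*

*(ii) For every $\tau>0$, the set $\{X\beta:(\beta,\tau)\text{ is }\beta\text{-stationary}\}$ has $\mathcal H^1$ measure zero.*

*Proof.* (i) By Lemma 5(i) and cell decomposition, the solutions $(\xi,u,\tau)$ of the two equations there form finitely many graphs of $C^1$ maps $\xi\mapsto(u,\tau)$ over $C^1$ cells. Cover the cells by countably many compact sets on which $\varrho(\xi)=u/\tau$ is Lipschitz, and extend each $\varrho$ to a Lipschitz map on $\mathbb R^n$. By (9), every point in question solves

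$$y=z-Q(z)+\varrho(Q(z))$$

for one of these maps. The map and $z$ together determine $\tau$. Now apply (F1).

(ii) Partition $\mathbb R$ into $(-\infty,-1)$, $\{-1\}$, $(-1,1)$, $\{1\}$ and $(1,\infty)$. To each interval attach the inverse of $\psi$ on that interval, and to each singleton attach the corresponding constant function on $\mathbb R$. For each choice $\omega$ of one piece per coordinate, let $\chi_\omega$ be the resulting coordinatewise map. Define

$$\Phi_\omega(z,\tau)=z-Q(z)+\tau^{-1}\chi_\omega\big(Q(z)/(b\tau^2)\big).$$

This map is locally Lipschitz on an open subset of $\mathbb R^n\times(0,\infty)$. By (9), every $\beta$-stationary point solves $\Phi_\omega(z,\tau)=y$ for the $\omega$ determined by its $u$. If $\omega$ contains no singleton, then $\partial_z\Phi_\omega=I-B+EB$ wherever $B=Q'(z)$ exists.

Let $Z$ be the set of $(z,\tau)$ at which $Q$ has no symmetric derivative, or $\tau=\hat\tau(Q(z))$, or one of these matrices is singular. By Lemma 5(ii) and Fubini's theorem, $Z$ is null. By (F2), almost every $y$ satisfies $\mathcal H^1(Z\cap\Phi_\omega^{-1}(y))=0$ for all $\omega$.

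Fix such a $y$ and any $\tau>0$. If a $\beta$-stationary point has $(z,\tau)\notin Z$, then its $\omega$ contains no singleton and $\partial_z\Phi_\omega$ is invertible. Hence $z$ is an isolated solution of $\Phi_\omega(\cdot,\tau)=y$, and there are only countably many such $z$. The set of all relevant $z$ therefore has $\mathcal H^1$ measure zero. So does its image under the Lipschitz map $z\mapsto z-Q(z)$. ∎

**Proof of Proposition 3.** Take $y$ as in Lemma 6. By Lemma 1, $D_k\to0$ and all limit points are $\beta$-stationary with positive precision. The set $\Omega$ of limit points is compact and, since $D_k\to0$, connected.

Suppose $\tau_k$ does not converge. Choose $\bar\tau$ strictly between its lower and upper limits and outside the countable set of Lemma 6(i). Then $\partial_\tau h\ne0$ on $\Omega\cap\{\tau=\bar\tau\}$. By compactness, for small $\delta>0$ we have $|\partial_\tau h|\ge\delta$ at all sufficiently late inner iterates in the band $|\tau-\bar\tau|\le\delta$.

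The precision crosses this band infinitely often. Since the step lengths tend to zero, each late crossing contains steps that start in the band and have total length at least $\delta$. By (3), each crossing lowers $\ell$ by at least $\delta^2/2$. This is impossible, so $\tau_k\to\tau^*$ for some $\tau^*$.

The set $\{X\beta:(\beta,\tau^*)\in\Omega\}$ is connected and has $\mathcal H^1$ measure zero by Lemma 6(ii). It is therefore a single point, and $X\beta^k$ converges.

It follows that $\partial_\tau h$ has a limit $d^*$ along the inner iterates. If $d^*<0$ and $\tau^*<\tau_{\max}$, then eventually $\tau_{k+1}-\tau_k\ge t_k|d^*|/2$, so $\sum t_k<\infty$. The case $d^*>0$ and $\tau^*>\tau_{\min}$ is symmetric. In all other cases the limit points are stationary. Finally, if no limiting residual is zero, the original steps have a positive limit. ∎

### S.5 Linear convergence

**Proof of Proposition 4.** By Lemma 1, $\theta^*$ is stationary. Since $\tau^*$ is interior, $V(u^*)=\kappa$. Write $\varepsilon=\operatorname{dist}(0,\partial\ell(\theta))$. It suffices to prove that

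$$\|\theta-\theta^*\|\le C\varepsilon\quad\text{for }\theta\text{ near }\theta^*.\tag{10}$$

Indeed, convexity of $\phi$ and smoothness of $h$ give

$$\ell(\theta)-\ell(\theta^*)\le\varepsilon\|\theta-\theta^*\|+C\|\theta-\theta^*\|^2,$$

so (10) implies (5) with $\alpha=1/2$. In proving (10) we may assume that $\varepsilon$ is small. With $\xi=b\tau^2\psi(u)$, there is a $\gamma\in\partial\phi(\beta)$ such that

$$\|\gamma-X^{\mathsf T}\xi\|\le\varepsilon,\qquad|V(u)-\kappa|\le\varepsilon/b.\tag{11}$$

*Part (a).* The gradient of $V$ vanishes only if every $u_i\in\{0,\pm\sqrt3\}$. In that case $V=j-2e^{-3/2}(n-j)$ for some integer $j$. This number is an integer or is transcendental, so it differs from $\kappa$. Hence $\mathcal U=\{V=\kappa\}$ is a smooth hypersurface. It does not contain 0.

Let $x_j^{\mathsf T}$ denote the rows of the design, and fix an index $i$. Consider the tuples $\zeta=(z,u,\tau,(x_j)_{j\ne i})$ with $z\in\mathbb R^p$, $u\in\mathcal U$, $u_i\ne0$ and $\tau>0$. They form a manifold of dimension $np+n$. On it, define a locally Lipschitz map $\Psi_i(\zeta)=(X,y)$ by

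$$\beta=\operatorname{prox}_\phi(z),\quad\xi=b\tau^2\psi(u),\quad x_i=\xi_i^{-1}\Big(z-\beta-\sum_{j\ne i}\xi_jx_j\Big),\quad y=X\beta+u/\tau.$$

By (F1), applied in countably many charts, almost every $(X,y)$ is a regular value of every $\Psi_i$. Fix such data and choose $i$ with $u_i^*\ne0$. Then $\zeta^*=(\beta^*+X^{\mathsf T}\xi^*,u^*,\tau^*,(x_j)_{j\ne i})$ is a preimage of $(X,y)$.

By (11) and $\nabla V(u^*)\ne0$, there is a $u'\in\mathcal U$ with $\|u'-u\|\le C\varepsilon$. The tuple $\zeta=(\beta+\gamma,u',\tau,(x_j)_{j\ne i})$ is close to $\zeta^*$. Since $\operatorname{prox}_\phi(\beta+\gamma)=\beta$, (11) gives $\Psi_i(\zeta)=(X,y)+O(\varepsilon)$. Thus $\|\zeta-\zeta^*\|\le C\varepsilon$ by (F1). The proximal map is nonexpansive, so (10) follows.

*Part (b).* Define $\Gamma(u,\tau)=(b\tau^2\psi(u),V(u))$ for $\tau>0$. We first show that, for almost every $y$, the Jacobian $\Gamma'$ is nonsingular at $(u^*,\tau^*)$.

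A polyhedral function has finitely many distinct subdifferentials. Fix a nonempty one, $P$, with $d=p-\dim P<(n-1)/2$. The vectors $\beta$ with $\partial\phi(\beta)=P$ lie in a translate of $(P-P)^\perp$. Their fitted values therefore lie in a translate of the $d$-dimensional space $K=X(P-P)^\perp$. The affine space $\mathcal E=\{\xi:X^{\mathsf T}\xi\in\operatorname{aff}P\}$ is a translate of $K^\perp$. We claim that the definable set

$$\mathcal B=\{(u,\tau):\Gamma(u,\tau)\in\mathcal E\times\{\kappa\},\ \det\Gamma'(u,\tau)=0\}$$

has dimension less than $n-d$.

Suppose not. By Lemma 5(i) and cell decomposition, there is a $C^1$ map $\xi\mapsto(u,\tau)\in\mathcal B$ with $\Gamma(u,\tau)=(\xi,\kappa)$, defined on a relatively open convex subset $O$ of $\mathcal E$. We may assume that $J=\{i:|u_i|=1\}$ is constant on $O$. The function $R=\psi''/\psi'$ is rational and nonconstant, so it has finite fibers. There are two cases.

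* *$J$ is empty.* Let $(\nu,s)\ne0$ be a left null vector of $\Gamma'$. Differentiating $\Gamma=(\xi,\kappa)$ along $O$ gives $\nu\in K$. The equations $b\tau^2\psi'(u_i)\nu_i+s\psi''(u_i)=0$ then show that $s\ne0$ and $R(u)\in K$. Hence $(u,\tau)$ ranges over a set of dimension at most $d+1$. Since $(u,\tau)$ determines $\xi$, we get $n-d\le d+1$.

* *$J$ contains an index $i$.* Then $|\xi_i|=b\tau^2e^{-1/2}$ on $O$. Fixing $\xi_i$ gives a slice of $O$ whose direction space $L$ has dimension at least $n-d-1$. On this slice, $\tau$, $u_J$ and $\xi_J$ are constant, so $L\subset\mathbb R^{J^c}$. Differentiating $V(u)=\kappa$ along the slice gives $R(u_{J^c})\perp L$. Hence $u$ ranges over a set of dimension at most $n-1-\dim L$. Since $u$ determines $\xi$ on the slice, $2(n-d-1)\le2\dim L\le n-1$.

Both cases contradict $d<(n-1)/2$, which proves the claim. The responses $y=X\beta+u/\tau$ arising from $P$ and $\mathcal B$ thus lie in a definable set of dimension less than $n$, which is null.

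Now cover $\{\det\Gamma'\ne0\}$ by countably many open sets on which $\Gamma$ is a diffeomorphism. On each, write $u/\tau=\varrho(\Gamma(u,\tau))$ with $\varrho$ smooth, and define

$$\Phi(z)=z-Q(z)+\varrho(Q(z),\kappa)$$

on the open set where this makes sense. Almost every $y$ is a regular value of all these maps. For a chart containing $(u^*,\tau^*)$, (9) gives $\Phi(z^*)=y$ with $z^*=X\beta^*+\xi^*$.

Because $X$ has full column rank, (11) provides $\xi'$ with $X^{\mathsf T}\xi'=\gamma$ and $\|\xi'-\xi\|\le C\varepsilon$. The point $z=X\beta+\xi'$ is close to $z^*$ and satisfies $Q(z)=\xi'$. Therefore

$$\Phi(z)-y=\varrho(\xi',\kappa)-\varrho(\xi,V(u))=O(\varepsilon).$$

By (F1), $\|z-z^*\|\le C\varepsilon$. It follows that $X\beta-X\beta^*$ and $\xi-\xi^*$ are $O(\varepsilon)$. Injectivity of $X$, the second bound in (11), and smoothness of $\Gamma^{-1}$ now give (10). ∎

**Proof of Corollary 1.** For every $X$ and almost every $y$, no coefficient vector fits more than $p$ observations exactly. Since $p<n/3<\kappa$, alternative (b) of Proposition 2 is excluded. The run therefore converges to a stationary point with $0<\tau^*<\infty$, and Proposition 4 applies. In the polyhedral case, its condition holds because $\operatorname{df}(\beta^*)\le p<(n-1)/2$. ∎
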